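# When is maximum likelihood optimal for denoising? A classification of exponential-family priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal prior is often fitted to clean data by maximum likelihood and then used for denoising. When the model is only an approximation, another prior in the same model may denoise better. We determine the models in which this never happens, whatever the data distribution. Our models are exponential families on $\mathbb R^n$ without base measure, of finite or infinite dimension. Their energies form a closed linear space of continuous functions of polynomial growth, spanned by those that tend to $+\infty$ at least linearly. The loss is squared error, and the noise is white gaussian with any one fixed variance. For MAP denoising, maximum likelihood is optimal if and only if the model is a gaussian model of Jordan type. For posterior-mean denoising, it is optimal if and only if the model splits orthogonally into such a gaussian part and independent nonparametric blocks, restricted only by generalized symmetries and by tying. These are also exactly the models that are closed under addition of white gaussian noise. Finally, for smooth nongaussian white noise with light tails, optimality of maximum likelihood for posterior-mean denoising at all noise levels forces the same structure.

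## 1 Introduction

### 1.1 Learning a prior for restoration

Suppose that we want to recover a signal $s$ from a noisy observation $x$, and that clean signals are available for training. The usual procedure is to choose a family of priors, fit it by maximum likelihood (ML), and use the result in Bayes' rule. In practice the family does not contain the true distribution, so it matters in what sense the fit is good.

Hyvärinen (2006) argued that the fit should be judged by the restoration error it leads to. For maximum a posteriori (MAP) estimation under infinitesimal gaussian noise, he showed that this criterion gives score matching (Hyvärinen, 2005), which in an exponential family is an orthogonal projection. In his simulations, the gain over ML was small.

However, different objective functions can have the same minimizer. In the full gaussian family, ML and score matching agree on all data. In the family of all product distributions, both return the product of the marginals. Moreover, real noise is not infinitesimal. So the basic question remains: *in which models is ML the right way to learn a prior for denoising?*

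### 1.2 Earlier work

Forbes and Lauritzen (2015) proved that score matching equals ML in gaussian models whose precision matrices form a Jordan algebra, a class studied by Jensen (1988). Ghosh et al. (2025) gave an example of a misspecified model in which ML misses the best denoiser. Koehler et al. (2023) compared the statistical efficiency of score matching and ML.

At finite noise, minimizing the error of the posterior mean amounts to denoising score matching (Vincent, 2011). Verdú (2010) expressed relative entropy as an integral of the excess error over all noise levels. This makes ML optimal on a certain average over noise levels, but does not decide the matter at a given level.

For MAP estimation, the best penalty is in general not the true negative log-prior (Gribonval, 2011), and it changes with the noise level (Liu, 2026). These results allow arbitrary penalties, whereas we compare priors within a given model. Zach et al. (2023) constructed products of experts with orthogonal filters that keep their form when noise is added.

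### 1.3 Classification of the optimal models

These works provide sufficient conditions and individual counterexamples. Here we give necessary and sufficient conditions, at a fixed positive level of gaussian noise, for the exponential families defined in Section 2. The energies need not be smooth or convex, and there may be infinitely many parameters.

For MAP estimation, ML is optimal only in the gaussian Jordan models (Theorem 2). For the posterior mean, it is optimal exactly in the models built from gaussianity, independence and symmetry, in a sense made precise in Section 4 (Theorem 3). In either case, ML is optimal at all noise levels or at none. Theorem 5 gives a necessary condition for nongaussian noise. The notion of symmetry that emerges is the Laplacian algebra of Mendes and Radeschi (2020).

## 2 Optimality criterion

### 2.1 Data model

Let $\mathcal F$ be the space of continuous functions on $\mathbb R^n$ of at most polynomial growth. Call $f\in\mathcal F$ *confining* if $f(s)\ge a|s|-b$ for some $a>0$ and $b$. For a linear space $V\subset\mathcal F$, let $V_+$ be the set of its confining elements. We call $V$ a *model* if:

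- it contains the constants, and $V=V_+-V_+$;
- it is closed: any $g\in\mathcal F$ that is a limit in $L^1_{\rm loc}$ of elements of $V$ belongs to $V$.

Closedness is automatic in finite dimension. The priors of the model are the densities $q_f\propto e^{-f}$ with $f\in V_+$. Learning and restoration proceed as follows.

1. The signal $s$ has a distribution $p_0$ with finite moments of all orders. It need not belong to the model, and it may be the empirical distribution of a sample.
2. An *ML fit* is an $f\in V_+$ that maximizes $E_{p_0}\log q_f$.
3. We observe $x=s+\sigma z$, where $z$ is standard gaussian and independent of $s$.
4. We compute an estimate $\hat s_f(x)$ under the prior $q_f$. This is either the MAP estimate, which is unique for almost all $x$, or the posterior mean.

The *risk function* of $f$ is
$$r_\sigma(f)(s)=E_z|\hat s_f(s+\sigma z)-s|^2 .$$
We say that *ML is optimal at level $\sigma$* if, for every $p_0$, every ML fit minimizes $E_{p_0}r_\sigma(f)$ over $V_+$. Nothing is required of a $p_0$ that has no ML fit.

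### 2.2 Risk functions as energies

The likelihood depends on the data only through the expectations of functions in $V$. This suggests that ML can minimize the error only if the error is such an expectation too. The following is proven in Appendix A.

**Theorem 1** *Let $V$ be a model, and use either of the two estimators. If ML is optimal at level $\sigma>0$, then*
$$r_\sigma(f)\in V\quad\text{for all } f\in V_+. \tag{1}$$
*Furthermore, (1) implies that $|s-c|^2\in V$ for some $c\in\mathbb R^n$.*

Thus a nonlinear map has to preserve a linear space. The following sections work out when this is possible.

## 3 Case of MAP estimation

Let $\mathcal J$ be a linear space of symmetric matrices that contains the identity and is closed under squaring. Let $L$ be a subspace with $\mathcal JL\subset L$. We call
$$\mathcal G=\{\tfrac12 s^TAs+b^Ts+c:\ A\in\mathcal J,\ b\in L,\ c\in\mathbb R\}$$
a *gaussian Jordan model*. Examples are the full gaussian family and the zero-mean circulant family used in Wiener filtering. In Appendix B we prove:

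**Theorem 2** *Let $V$ be a model and $\sigma>0$. ML is optimal at level $\sigma$ for MAP estimation if and only if, after a translation of $s$, $V$ is a gaussian Jordan model.*

So every model that contains even one nongaussian prior has, at every noise level, a data distribution for which the ML fit is beaten by another prior of that model.

## 4 Case of the posterior mean

### 4.1 Definition of classical models

Consider finitely many nonzero Euclidean spaces $F_j$, $j\in J$, with polynomial maps $\pi_j:F_j\to\mathbb R^k$. Assume that $\pi_j(0)=0$ and that the first component of $\pi_j$ is the squared norm. We call this a *tied class* if for each polynomial $\varphi$ there is a polynomial $\mathcal L\varphi$, the same for all $j\in J$, such that
$$\Delta(\varphi\circ\pi_j)=(\mathcal L\varphi)\circ\pi_j . \tag{2}$$
Continuous functions $g_j$ on $F_j$ of polynomial growth are *compatible* if $g_i(y)=g_j(y')$ whenever $\pi_i(y)=\pi_j(y')$. Since the $\pi_j$ are proper, this means that $g_j=\varphi\circ\pi_j$ for a single continuous $\varphi$.

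We call $V$ *classical* if, after a translation, the following holds. There are an orthogonal decomposition $\mathbb R^n=F_0\oplus F_1\oplus\dots\oplus F_m$, a gaussian Jordan model $\mathcal G$ on $F_0$, and a partition of $F_1,\dots,F_m$ into tied classes, such that
$$V=\Big\{g_0(s_0)+\sum_{j=1}^m g_j(s_j):\ g_0\in\mathcal G,\ (g_j)\text{ compatible in each class}\Big\}. \tag{3}$$
Here $s_j$ is the projection of $s$ on $F_j$. We allow $F_0=0$ or $m=0$. Every such space is a model (Appendix C.1).

The map $\pi_j$ lists the invariants on which the energy of block $j$ may depend:

- $\pi(y)=(|y|^2,y)$ leaves the block unrestricted.
- $\pi(y)=|y|^2$ makes it spherically symmetric.
- Generators of the invariants of a compact orthogonal group impose invariance under that group.
- $\pi(y)=(|y|^2,y^TC_0y,\dots,y^TC_ly)$ satisfies (2) when the $C_i$ are symmetric and $C_iC_j+C_jC_i=2\delta_{ij}I$. In general, this example does not come from a group (Radeschi, 2014).

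Using the same map on several blocks makes them identically distributed.

### 4.2 Classification

The following is proven in Appendix C.

**Theorem 3** *For a model $V$ and posterior-mean estimation, the following are equivalent.*

*(a) ML is optimal at some level $\sigma>0$.*

*(b) ML is optimal at every level $\sigma>0$.*

*(c) The priors of the model are closed under convolution with $N(0,tI)$, for all $t>0$.*

*(d) $V$ is classical.*

*If these fail, then for each $\sigma>0$ there is an $f\in V_+$ with the following property. For every $\epsilon>0$, there is a $p_0$ with $|p_0/q_f-1|\le\epsilon$ for which $f$ is the ML fit, but some multiple $\lambda f$, $\lambda>0$, has strictly smaller error.*

The last statement says that merely retuning the regularization weight can improve on ML, even for data arbitrarily close to the model.

The proof reduces (1) to an algebraic problem, which is solved in Appendix D. Write $\Gamma(f,g)=\nabla f\cdot\nabla g$.

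**Theorem 4** *Let $W$ be a linear space of polynomials that contains $1$ and $|s|^2$ and is closed under $\Delta$ and $\Gamma$. Then there are a decomposition, a gaussian Jordan model and tied classes as above, such that $W$ consists of all functions*
$$g_0(s_0)+\sum_{\text{classes }J}\ \sum_{j\in J}\varphi_J(\pi_j(s_j)),\qquad g_0\in\mathcal G,\quad \varphi_J\text{ polynomial}.$$

Note that $W$ is not assumed to be closed under multiplication. The main work is to find the blocks within which it is.

## 5 Case of nongaussian noise

One may ask whether a different noise distribution favours other models. Appendix E shows that it does not, under the following assumptions.

**Theorem 5** *Let $z$ have mean zero, identity covariance and a density in the Schwartz class, with $Ee^{\delta|z|}<\infty$ for some $\delta>0$. Use the posterior mean for this noise. If ML is optimal in a model $V$ at every level $\sigma>0$, then $V$ is classical.*

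We claim only necessity here.

## 6 Interpretation and examples

Examples 2 and 3 concern the posterior mean under gaussian noise. They use the fact, shown in Appendix C, that the polynomials of a classical model are closed under $\Gamma$.

**Example 1** *Finitely many parameters.* A finite-dimensional classical model has $m=0$. So for either estimator, ML is optimal only in gaussian Jordan models. This excludes every finite-dimensional model that contains an $\ell^1$ or total variation energy.

**Example 2** *Markov random fields.* Let $V$ be the closed span of all clique potentials of a graph. If $ij$ and $jk$ are distinct edges, then $\Gamma(s_is_j,s_js_k)=s_is_k$, which lies in $V$ only if $ik$ is an edge. Hence ML is optimal if and only if the graph is a disjoint union of cliques.

**Example 3** *Products of experts.* Fix pairwise nonparallel filters $w_1,\dots,w_K$ that span $\mathbb R^n$, and let $V$ be the closed span of all functions $\varphi(w_i\cdot s)$ in $\mathcal F$. Then ML is optimal if and only if the filters are orthogonal. In particular, it is never optimal for an overcomplete set of filters.

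Sufficiency is clear from (3). For necessity, suppose that $w_1\cdot w_2\ne0$. Closure under $\Gamma$ puts all polynomials in $w_1\cdot s$ and $w_2\cdot s$ into $V$. Take $\xi$ in the span of $w_1,w_2$, parallel to no filter, and take $v_i\perp w_i$ with $v_i\cdot\xi\ne0$. The operator $\prod_i\partial_{v_i}$ annihilates $V$ but not $(\xi\cdot s)^K$, a contradiction.

**Example 4** *The loss can be large.* Take $n=\sigma=1$, the energies $\theta|s|$, and $p_0=(1-M^{-2})\delta_0+M^{-2}\delta_M$. The MAP estimate is soft thresholding at $\theta$. ML gives $\theta=M$, whose error tends to $1$ as $M\to\infty$. The error for $\theta=\sqrt M$ tends to $0$.

## 7 Conclusion

Within the exponential families of Section 2, we have found all models in which maximum likelihood always gives the best prior for removing white gaussian noise. They are the gaussian Jordan models for MAP estimation, and the classical models for the posterior mean. In every other such model, fitting by restoration error is strictly better for some data, at each positive noise level.

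The results concern optimality for all data distributions, and they do not bound the gain for a particular one. Curved families, such as those with learned filters, and families with a fixed base measure are not covered.

## A Proof of Theorem 1

We use the following notation in all appendices. Put $P_tg(s)=Eg(s+\sqrt t z)$ for standard gaussian $z$, $P=P_1$, and $Ng=s\cdot\nabla g$. Then $P_tN=(N+t\Delta)P_t$. A family of functions is *tame* if it is bounded by a single polynomial.

The letter $\nu$ denotes a bounded measurable function of compact support, and $\langle\nu,g\rangle=\int\nu g$. By the Hahn–Banach theorem, $g\in\mathcal F$ belongs to $V$ if and only if $\langle\nu,g\rangle=0$ for all $\nu\perp V$.

We add constants to make confining energies nonnegative. When only one noise level is involved, we rescale so that $\sigma=1$ and write $r=r_1$.

### A.1 Regularity of the risk

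For any $f\ge0$ in $\mathcal F$, define
$$u_f(x)=\min_s\{\tfrac12|x-s|^2+f(s)\}\quad\text{(MAP)},\qquad u_f=-\log Pe^{-f}\quad\text{(mean)}.$$
In both cases $\hat s_f=x-\nabla u_f$ almost everywhere; compare Darbon and Langlois (2021). For MAP, this holds because $|x|^2/2-u_f$ is convex and every minimizer is a subgradient of it. Gaussian integration by parts (Stein, 1981) gives
$$r(f)=n+P|\nabla u_f|^2-2\Delta Pu_f. \tag{4}$$
We claim that for $\lambda,\lambda'\ge0$ in a bounded interval,
$$|r(\lambda f)(s)-r(\lambda'f)(s)|\le C|\lambda-\lambda'|(1+|s|)^{C}. \tag{5}$$

*Posterior mean.* By Jensen's inequality, the posterior law of $z$ has density at most $e^{Pf(x)}$ with respect to the noise law. Since the noise has an exponential moment,
$$E[|z|^k\mid x]\le C_k(1+Pf(x))^k.$$
For $f,g\ge0$, the derivatives of $u_{\lambda f+\epsilon g}$ and $\hat s_{\lambda f+\epsilon g}$ in $\lambda,\epsilon,x$ are given by posterior cumulants. They are therefore tame for bounded $\lambda,\epsilon\ge0$. This proves (5), and it justifies the one-sided Taylor expansions used later.

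*MAP.* Write $u=u_{\lambda f}$ and $u'=u_{\lambda'f}$. We have
$$\tfrac12|\hat s_{\lambda f}-x|^2+\lambda f(\hat s_{\lambda f})=u(x)\le\lambda f(x). \tag{6}$$
So $\nabla u$ is tame. Since $u$ is nondecreasing and concave in $\lambda$ and vanishes at $\lambda=0$, we get $|u-u'|\le|\lambda-\lambda'|f$. Let $\gamma$ be the standard gaussian density centred at $s$. Then
$$P(|\nabla u|^2-|\nabla u'|^2)(s)=-\int(u-u')\big[\nabla\gamma\cdot\nabla(u+u')\,dx+\gamma\,\Delta(u+u')(dx)\big].$$
As measures, $\Delta u\le n$, and hence $|\Delta u|\le 2n-\Delta u$. For a polynomial $h\ge f$, this gives
$$\int h\gamma\,|\Delta u|\le2n\int h\gamma+\int\nabla(h\gamma)\cdot\nabla u,$$
which is tame in $s$. The same holds for $u'$, so (4) implies (5).

We also record a consequence of (6) and the continuity of $f$. As $\lambda\to0$,
$$u_{\lambda f}/\lambda\to f,\qquad |\nabla u_{\lambda f}|^2/\lambda\to0, \tag{7}$$
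and both quotients are bounded by $2f$.

### A.2 Risk functions are energies

Fix $f\in V_+$ and $\nu\perp V$. By (5), $\lambda\mapsto r(\lambda f)$ is a locally Lipschitz curve in the Hilbert space $L^2((1+|s|)^{-K}ds)$ for large $K$. So it has a derivative $\dot r$ at almost every $\lambda_0>0$.

For small $\epsilon$, the functions $p_\pm=q_{\lambda_0f}\pm\epsilon\nu$ are probability densities. They give the same expectations to $V$ as $q_{\lambda_0f}$ does, so $\lambda_0f$ is the ML fit to both. Optimality gives $E_{p_\pm}\dot r=0$, and hence $\langle\nu,\dot r\rangle=0$.

Integrating from $r(0)=n$, we obtain $\langle\nu,r(f)\rangle=0$. This proves (1). In the rest of this appendix we use only (1).

### A.3 Linearization at a gaussian prior

Let $a\ge0$ be such that $a|s|^2\in V$; the value $a=0$ is always allowed. Put $\kappa=1/(1+a)$. For $g\in V_+$, completing the square gives
$$u_{a|s|^2/2+\epsilon g}(x)=\text{const}+\tfrac12a\kappa|x|^2+v_\epsilon(x).$$
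Here $v_\epsilon(x)=\kappa^{-1}u_{\epsilon\kappa g}(\kappa x)$ for MAP, and $v_\epsilon(x)=-\log (P_\kappa e^{-\epsilon g})(\kappa x)$ for the mean.

By (7) and the cumulant bounds, $|\nabla v_\epsilon|^2/\epsilon\to0$ and $v_\epsilon/\epsilon\to K_\kappa g$, with tame bounds, where
$$K_\kappa g(x)=g(\kappa x)\quad\text{(MAP)},\qquad K_\kappa g(x)=(P_\kappa g)(\kappa x)\quad\text{(mean)}.$$
By (4), the right derivative of the risk function at $\epsilon=0$ is
$$2[a\kappa(N+\Delta)-\Delta]PK_\kappa g=-2\kappa(\Delta-aN)PK_\kappa g.$$
Since $V$ is closed and spanned by $V_+$, we conclude that
$$T_\kappa=(\Delta-aN)PK_\kappa\quad\text{maps }V\text{ into }V. \tag{8}$$
In particular, $T_1$ preserves $V$. It is the convolution with Fourier multiplier $-\omega$, where $\omega(\xi)=|\xi|^2e^{-\beta|\xi|^2}$, with $\beta=1/2$ for MAP and $\beta=1$ for the mean.

### A.4 The model contains a white gaussian prior

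Fix $f\in V_+$, let $K$ be its compact set of minimizers, and let $\lambda\to\infty$.

For MAP, $|\hat s_{\lambda f}(x)-x|\le\operatorname{dist}(x,K)$, and $\hat s_{\lambda f}$ converges almost everywhere to the nearest-point map of $K$.

For the mean, a subsequence of $q_{\lambda f}$ converges weakly to a measure on $K$, and the posterior means converge pointwise. Take a ball of radius $R$ about $0$ that has mass at least $1/2$ under these priors. Jensen's inequality, applied to $E[e^{|x-s|^2/2}\mid x]$, gives $|\hat s_{\lambda f}(x)-x|^2\le(|x|+R)^2+2\log2$.

In both cases, $V$ therefore contains the risk function of a bounded estimator $M$. This function is
$$g=|s|^2+P(|M|^2-2x\cdot M)+2\operatorname{div}PM=|s|^2+P_{1/2}b,$$
where $|b(s)|\le C(1+|s|)$.

Let $\nu$ annihilate $V$ and all linear functions. The series $e^{\tau T_1}g$ converges in a polynomially weighted supremum norm, so its sum lies in $V$. Since $e^{\tau T_1}|s|^2=|s|^2+2n\tau$,
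$$0=\langle\nu,|s|^2\rangle+\int k_\tau b,\qquad \hat k_\tau(\xi)=\hat\nu(\xi)e^{-|\xi|^2/4-\tau\omega(\xi)}. \tag{9}$$

We show that $\int(1+|s|)|k_\tau|\to0$ as $\tau\to\infty$. For any Schwartz function $k$,
$$\int(1+|s|)|k|\le C\|\hat k\|_*,\qquad \|\hat k\|_*=\sum_{|\alpha|\le n+2}\|\partial^\alpha\hat k\|_1.$$
Let $\chi$ be a smooth cutoff, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$.

For $|\xi|\ge1$ we have $|\partial^\alpha\omega|\le C(1+|\xi|)^{|\alpha|}\omega$. Hence
$$|\partial^\alpha((1-\chi)\hat k_\tau)|\le C(1+|\xi|)^{|\alpha|}e^{-|\xi|^2/4}(1+\tau\omega)^{|\alpha|}e^{-\tau\omega}.$$
So $\|(1-\chi)\hat k_\tau\|_*\to0$ by dominated convergence.

For the low frequencies, put $h_\tau(\eta)=(\chi\hat k_\tau)(\eta/\sqrt\tau)$ with $\tau\ge1$. On its support, $\tau\omega(\eta/\sqrt\tau)$ is at least $e^{-4}|\eta|^2$, and its derivatives are $O(1+|\eta|^2)$. Since $\hat\nu$ and its gradient vanish at $0$, the function $\hat\nu(\eta/\sqrt\tau)$ and its derivatives are $O((1+|\eta|^2)/\tau)$. Thus $\|h_\tau\|_*=O(1/\tau)$. Undoing the dilation multiplies the weighted $L^1$ norm by at most $\sqrt\tau$, so this part also tends to zero.

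Now (9) gives $\langle\nu,|s|^2\rangle=0$. The sum of $V$ and the finite-dimensional space of linear functions is closed, so it contains $|s|^2$. This proves the theorem.

## B Proof of Theorem 2

For gaussian priors, the two estimators coincide. By Theorem 3, whose proof does not use this appendix, it is enough to show that optimality for MAP forces all energies to have degree at most two.

By Theorem 1, we may translate so that $|s|^2\in V$. Then (8) holds for all $\kappa\in(0,1]$. Let $W$ be the space of polynomials in $V$.

*Step 1: $P_tV\subset V$ for all $t>0$.* Let $g\in V$. For $0<\kappa<1$, the model contains
$$H_\kappa(s)=\kappa T_\kappa T_1g(s)=(\kappa\Delta-(1-\kappa)N)\big[(\Delta P_{1+\kappa^2}g)(\kappa s)\big].$$
The function $P_tg(x)$ is holomorphic for $\operatorname{Re}t>0$ and $x\in\mathbb C^n$. So $H_\kappa$ extends holomorphically to $|\kappa|<1$, and its Taylor coefficients at $\kappa=0$ are polynomials in $s$. They are annihilated by every $\nu\perp V$, so they lie in $W$.

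Consequently, every $\nu\perp W$ annihilates $H_\kappa$. Letting $\kappa\to1$ gives
$$\langle\nu,\Delta^2P_2g\rangle=0\quad\text{for all }\nu\perp W. \tag{10}$$

The space $W$ is invariant under $T_1=\Delta e^{\Delta/2}$. On polynomials of bounded degree, $\Delta$ is a polynomial in $T_1$, by inversion of the power series. Thus $\Delta W\subset W$. Averaging over spheres of a fixed radius acts on polynomials as a series in $\Delta$, so it also preserves $W$.

Now let $\nu\perp V$. Its spherical averages have compact support and annihilate $W$, so (10) applies to them. Since $P_t\nu$ is a mixture of these averages, the function $F(t)=\langle\nu,P_tg\rangle$ satisfies $F''(t)=0$ for $t>2$. Being analytic on $(0,\infty)$, $F$ is affine. Finally, $F(0+)=0$ and $2F'(1)=\langle\nu,T_1g\rangle=0$. So $F=0$, as required.

*Step 2: smoothing would improve the prior.* Take $g_1\in V_+$ and put $g=Pg_1$ and $\kappa=1/2$. Let the data distribution be the prior with energy $|s|^2/2+\epsilon g$. It is its own ML fit. Its posterior mean is
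$$m_\epsilon(x)=\kappa x-\epsilon\kappa(\nabla P_\kappa g)(\kappa x)+O(\epsilon^2),$$
with a tame constant in the remainder.

Let $h$ be either $g$ or $P_\kappa g$. By Step 1, $|s|^2/2+\epsilon h\in V_+$. Its MAP estimate satisfies
$$\hat s=\kappa x-\epsilon\kappa\nabla h(\hat s),\qquad |\hat s-\kappa x|^2\le2\epsilon\kappa h(\kappa x).$$
The error of $\hat s$ is the Bayes error plus $E|\hat s-m_\epsilon|^2$. As $\epsilon\to0$, the density of $x$ converges to that of $N(0,2I)$ and is bounded by a multiple of it. Hence
$$\epsilon^{-2}E|\hat s-m_\epsilon|^2\to\kappa^2E_{x\sim N(0,2I)}\big|(\nabla h-\nabla P_\kappa g)(\kappa x)\big|^2 .$$
The limit is zero for $h=P_\kappa g$. By optimality it is also zero for $h=g$, so $P_\kappa g-g$ is constant.

It follows that the Fourier transform of $g_1$ is supported at the origin. So $g_1$ is a polynomial, and $P_\kappa g_1-g_1$ is constant. If its degree exceeded two, its leading homogeneous part would be harmonic, nonnegative and zero at the origin, and hence identically zero. Thus $g_1$ has degree at most two. Since $V_+$ spans $V$, the theorem follows.

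## C Proof of Theorem 3

### C.1 Classical models are closed under noise

**Lemma 1** *In a tied class, suppose that $\pi_i(y)=\pi_j(y')$. Then $\pi_i(y+\sqrt tz)$ and $\pi_j(y'+\sqrt tz')$ have the same law, where $z,z'$ are standard gaussian on $F_i,F_j$.*

*Proof.* On polynomials $P_t=e^{t\Delta/2}$, so (2) shows that the two laws have the same moments. Under both, the first coordinate $w_1$ has an exponential moment. By analytic continuation from $\zeta=0$, they give the same expectation to $\varphi(w)e^{-\zeta w_1}$ for every polynomial $\varphi$ and every $\zeta>0$.

The union $\Omega$ of the images of the $\pi_j$ is closed, and on it $|w|$ is bounded by a polynomial in $w_1$. By the Stone–Weierstrass theorem, these functions span a dense subspace of $C_0(\Omega)$. ∎

So $P_t$ preserves compatibility. A prior in (3) is a product over blocks, and $f\mapsto-\log P_te^{-f}$ acts on each block separately. On $F_0$, it replaces $(A,b)$ by $(A(I+tA)^{-1},(I+tA)^{-1}b)$. This stays in $\mathcal J\times L$, because the inverse is a polynomial in $A$. The new energy is confining and has at most quadratic growth. Thus (d) implies (c).

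We also check that (3) is always a model. Adding a large multiple of $|s_0|^2+\sum_{j\ge1}|s_j|^{2k}$, with $k$ large, makes any element confining.

For closedness, take a sequence in (3) that converges in $L^1_{\rm loc}$ to $g\in\mathcal F$. Normalize the summands with $j\ge1$ to have zero gaussian average on the unit ball. By Lemma 1, this preserves compatibility. Averaging out the other blocks shows that each summand converges to a continuous $g_j$ of polynomial growth, with $g=\sum_j g_j$ and $g_0\in\mathcal G$.

Passing to an almost everywhere convergent subsequence gives $g_j=\varphi\circ\pi_j$ almost everywhere, with one Borel function $\varphi$ per class. By Lemma 1, the $P_tg_j$ are compatible. Letting $t\to0$ shows that the $g_j$ are too.

### C.2 Sufficiency

Assume (c). Then $u_t=-\log P_te^{-f}\in V$ for all $f\in V_+$. Applying this to $\lambda f$, dividing by $\lambda$ and letting $\lambda\to0$ gives $P_tV\subset V$. We have $\partial_tu_t=(\Delta u_t-|\nabla u_t|^2)/2$. So, with $t=\sigma^2$,
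$$r_\sigma(f)=nt+t^2P_t(|\nabla u_t|^2-2\Delta u_t)=nt-2t^2\partial_t(P_tu_t)\in V.$$
Thus (c) implies (1) at every level.

Now assume (d), and let $f$ be an ML fit to $p_0$. We claim that $E_{p_0}g=E_{q_f}g$ for all $g\in V$.

For $g\in\mathcal G$, both $f\pm\epsilon g$ are confining for small $\epsilon$, so this is the usual likelihood equation. For any $g\in V$ that is bounded below, the right derivative of the likelihood gives $E_{p_0}g\ge E_{q_f}g$. If $g\in V$ does not depend on $s_0$, apply this inequality to $\pm g+\delta\sum_{j\ge1}|s_j|^{2k}$ with $k$ large, and let $\delta\to0$. This proves the claim.

The posterior mean is optimal under its own prior. So for every $f'\in V_+$, the claim and (1) give
$$E_{p_0}r_\sigma(f')=E_{q_f}r_\sigma(f')\ge E_{q_f}r_\sigma(f)=E_{p_0}r_\sigma(f).$$
Thus (d) implies (b), which implies (a).

### C.3 Necessity

Both (a) and (c) imply (1) at some level. It remains to deduce (d) from (1). Let $W$ be the space of polynomials in $V$.

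**Lemma 2** *Suppose that $W$ satisfies the assumptions of Theorem 4. Suppose also that, for every $g\in V$ and all small $t>0$, $P_tg$ is a pointwise limit of elements of $W$. Then $V$ is classical.*

*Proof.* Let $\hat V$ be the space (3) determined by Theorem 4. By polynomial approximation of the functions $\varphi$, its elements are locally uniform limits of elements of $W$. So $\hat V\subset V$.

Conversely, $g\in\mathcal F$ belongs to $\hat V$ exactly when three conditions hold: $g(s)=g(s_0)+\sum_{j\ge1}(g(s_j)-g(0))$, the restriction to $F_0$ is in $\mathcal G$, and the other restrictions are compatible. All three pass to pointwise limits. So $P_tg\in\hat V$ for $g\in V$, and $t\to0$ gives $g\in\hat V$. ∎

By Theorem 1, we may assume that $|s|^2\in V$. Take $a>1$ in (8), and work in $L^2(N(0,I/a))$. We have
$$PK_\kappa g(s)=Eg\big(\kappa s+\sqrt{(1-\kappa^2)/a}\;z\big),$$
which is Mehler's operator. So $T_\kappa$ multiplies the Hermite component of degree $k$ by $-ak\kappa^k$. It is bounded and self-adjoint, and these eigenvalues are distinct because $\kappa<1/2$.

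The $L^2$ closure of $V$ is invariant under $T_\kappa$, and hence under its eigenprojections. By closedness, all Hermite components of each $g\in V$ lie in $W$.

In particular, $W$ is invariant under $\Delta-aN$ for every $a>1$. So it is invariant under $\Delta$, $N$ and $P_t$, and it contains the homogeneous parts of its elements. For $t\le1/a$, the functional $g\mapsto P_tg(s)$ is continuous on our $L^2$ space. Applying it to the Hermite expansion of $g$ gives the approximation required in Lemma 2.

It remains to prove closure under $\Gamma$. For $g\in V_+$,
$$u_{\lambda g}=\lambda Pg-\tfrac12\lambda^2\big(P(g^2)-(Pg)^2\big)+O(\lambda^3).$$
By (4), the coefficient of $\lambda^2$ in $r(\lambda g)$ is $B(g,g)$, where
$$B(g,h)=P\,\Gamma(Pg,Ph)+\Delta P\big(P(gh)-Pg\,Ph\big).$$
This coefficient lies in $V$. By polarization, $B(g,h)\in V$ for all $g,h\in V$.

Let $g,h\in W$ be homogeneous of degrees $d,e\ge1$. The second term of $B(g,h)$ has degree at most $d+e-4$. So the homogeneous part of $B(g,h)$ of degree $d+e-2$ is $\Gamma(g,h)$, which therefore lies in $W$. Lemma 2 now gives (d).

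Finally, suppose that $V$ is not classical. Then (1) fails at every level. So in A.2 there are $f$, $\nu$ and $\lambda_0$ with $\langle\nu,\dot r\rangle\ne0$. For every small $\epsilon$, one of $E_{p_\pm}\dot r$ is nonzero. This gives the last assertion of the theorem, for the energy $\lambda_0f$.

## D Proof of Theorem 4

The space $W$ is graded by degree, since it is invariant under $N=\Gamma(|s|^2,\cdot)/2$. Let $\mathcal A$ be the algebra generated by $W$. It is graded and, by the product rule, closed under $\Delta$ and $\Gamma$. So it is a Laplacian algebra.

The averaging operator and the finite generation of such algebras are known from Mendes and Radeschi (2020). We include proofs of what we need. The blocks will be obtained from the zero set of an ideal that measures the difference between $W$ and $\mathcal A$.

### D.1 An ideal and an averaging operator

Use the inner product $[f,g]=(f(\partial)g)(0)$ on polynomials. Different degrees are orthogonal, and multiplication by $f$ is adjoint to $f(\partial)$. For $f$ homogeneous of degree $k$, we have $[f,(\xi\cdot s)^k]=k!f(\xi)$.

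Define $E_k^fg=\sum_{i_1,\dots,i_k}(\partial_{i_1\dots i_k}f)(\partial_{i_1\dots i_k}g)$. Then $E_1^f=\Gamma(f,\cdot)$ and
$$2E_{k+1}^f=\Delta E_k^f-E_k^f\Delta-E_k^{\Delta f}.$$
By induction, $E_k^f$ preserves both $W$ and $\mathcal A$ for all $f\in W$ and $k\ge1$. If $f$ is homogeneous of degree $d$, then $E_d^f=d!f(\partial)$. By composition, $f(\partial)$ preserves both spaces for every $f\in\mathcal A$.

Taking adjoints, $W^\perp$ and $\mathcal A^\perp$ are $\mathcal A$-modules. Thus the orthogonal projection $\rho$ onto $\mathcal A$ is $\mathcal A$-linear, and
$$\mathcal I=\mathcal A\cap W^\perp\ \text{ is a graded ideal of }\mathcal A,\qquad W=\mathcal A\cap\mathcal I^\perp .$$

**Lemma 3** *For each $\xi$ there is a probability measure $\mu_\xi$ on the sphere of radius $|\xi|$ such that $\rho f(\xi)=\int f\,d\mu_\xi$. Its support contains $\xi$, and every element of $\mathcal A$ is constant on that support. Moreover,*
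$$\rho[(\xi\cdot s)^k]=\int(\xi'\cdot s)^k\,d\mu_\xi(\xi'). \tag{11}$$

*Proof.* By homogeneity, it is enough to work on the unit sphere $S$. The operator $\rho$ acts on polynomial functions on $S$, because it commutes with multiplication by $|s|^2-1$.

The spherical average of a form $f$ of degree $2k$ is a fixed multiple of $[|s|^{2k},f]$, and odd forms have average zero. Hence $\int_S\rho f=\int_Sf$, and so $\int_Sa\,\rho f=\int_Saf$ for $a\in\mathcal A$.

Suppose that $f\ge0$ on $S$. Let $a$ run through polynomials in $\rho f$ that converge uniformly to the negative part $(\rho f)_-$. We get $-\int_S(\rho f)_-^2\ge0$, so $\rho f\ge0$. The Riesz representation theorem now gives $\mu_\xi$.

For $a\in\mathcal A$ we have $\int(a-a(\xi))^2d\mu_\xi=0$, so $a$ is constant on the support. Equation (11) expresses the self-adjointness of $\rho$.

It remains to show that $\xi\in\operatorname{supp}\mu_\xi$. Let $G\subset S$ be the set of points with this property. If $y'\in\operatorname{supp}\mu_y$, then $\mu_{y'}=\mu_y$, so $y'\in G$. The average of the $\mu_y$ over $S$ is the uniform measure, so $G$ is dense.

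Evaluating (11) at $y$ shows that $\xi\cdot y'$ under $\mu_y$ and $\xi'\cdot y$ under $\mu_\xi$ have the same law. So for $y\in G$ there is a $\xi'\in\operatorname{supp}\mu_\xi$ with $\xi'\cdot y=\xi\cdot y$. Letting $y\to\xi$ gives a point $\xi'$ of the support with $\xi'\cdot\xi=1$, that is, $\xi'=\xi$. ∎

### D.2 Construction of the blocks

Let $Z$ be the set of common real zeros of $\mathcal I$. It is closed, contains $0$, and is invariant under real scalars. If $\xi\in Z$, then $\mu_\xi$ is supported in $Z$. Also, $e_{\xi,k}=\rho[(\xi\cdot s)^k]/k!$ is then orthogonal to $\mathcal I$, so it lies in $W$.

For $\xi,\eta\in Z$, it follows that $W$ contains
$$\sum_{k+l=d+2}\Gamma(e_{\xi,k},e_{\eta,l})=\frac1{d!}\iint(\xi'\cdot\eta')\,((\xi'+\eta')\cdot s)^d\,d\mu_\xi d\mu_\eta .$$
Pairing with $\mathcal I$ gives $\iint(\xi'\cdot\eta')h(\xi'+\eta')\,d\mu_\xi d\mu_\eta=0$ for all $h\in\mathcal I$. Replace $h$ by $h^2(|s|^2-|\xi|^2-|\eta|^2)$, which is also in $\mathcal I$. Then
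$$\iint(\xi'\cdot\eta')^2\,h(\xi'+\eta')^2\,d\mu_\xi d\mu_\eta=0 .$$
By Lemma 3, the integrand vanishes at $(\xi,\eta)$. We have shown that
$$\xi,\eta\in Z,\quad\xi\cdot\eta\ne0\quad\Longrightarrow\quad\xi+\eta\in Z.$$

If two subspaces $F,F'\subset Z$ are not orthogonal, then nonorthogonal pairs are dense in $F\times F'$, so $F+F'\subset Z$. Therefore the maximal nonzero subspaces $F_1,\dots,F_m$ contained in $Z$ are mutually orthogonal, and $Z=\{0\}\cup\bigcup_jF_j$. Let $F_0$ be the orthogonal complement of their sum.

Let $U$ be the space of sums $\sum_{j\ge1}w_j(s_j)$ of polynomials without constant term. It is spanned by the powers $(\xi\cdot s)^k$ with $\xi\in Z$ and $k\ge1$. By (11), $\rho U\subset U\cap W$.

For $a\in\mathcal A$ with $a(0)=0$, put $a^\flat=\sum_{j\ge1}a(s_j)$. Both $a^\flat$ and $\rho a^\flat$ agree with $a$ on $Z$, and an element of $U$ is determined by its values on $Z$. Hence
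$$a^\flat=\rho a^\flat\in W. \tag{12}$$

### D.3 There are no other interactions

**Lemma 4** *Let $w_k\in W$ be nonzero forms whose degrees tend to infinity. Consider the probability measures on $S$ with densities proportional to $|\nabla w_k|^2$. Every weak limit point of these measures is supported in $Z$.*

*Proof.* Put $v=|\nabla w_k|^2\in W$, and let $D$ be its degree. Take a form $h\in\mathcal I$ of degree $e$. Since $Pv\in W$,
$$0=[h^2,Pv]=E\,v(z)H(z).$$
Here $H$, obtained by differentiating the gaussian density, equals $h^2$ plus terms of lower degree.

Write $H_l$ for its homogeneous parts, and put $M_j=E|z|^j$. In polar coordinates, $\sum_{l\le2e}M_{D+l}\int_SvH_l=0$. For $l<2e$, we have $M_{D+l}/M_{D+2e}\to0$ as $D\to\infty$. Since $v\ge0$, we get $\int_Svh^2/\int_Sv\to0$. ∎

Put $t_j=|s_j|^2$ and $N_j=s_j\cdot\nabla$. By (12), $\sum_{j\ge1}t_j^{k+1}\in W$. So $L_k=\sum_{j\ge1}t_j^kN_j$ preserves $W$ for every $k\ge0$. From
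$$L_kL_l=\sum_{i,j\ge1}t_i^kt_j^lN_iN_j+2l\,L_{k+l}$$
we see that $\sum_{i,j\ge1}\Phi(t_i,t_j)N_iN_j$ preserves $W$ for every polynomial $\Phi$. We now exclude three kinds of terms.

*(i) Terms involving two of the blocks $F_1,\dots,F_m$.* Let $w\in W$ be a form, and put $\Phi_{ij}=t_it_j(t_i-t_j)^2$. For $k\ge1$, $W$ contains the form
$$w_k=\sum_{1\le i<j}\Phi_{ij}^k\,N_iN_jw .$$
Suppose that some $N_iN_jw$ with $1\le i<j$ is nonzero. Choose a point of $S$ at which the $\Phi_{ij}$ are positive and distinct, and at which none of the nonzero polynomials $N_iN_jw$ vanishes.

Near this point, one term dominates. So for some $c,\delta>0$ and all large $k$, Euler's identity gives $|\nabla w_k|\ge|w_k|\ge c\delta^k$ on a fixed open subset of $S$.

On the other hand, all $\Phi_{ij}$ vanish on $Z$. So $|\nabla w_k|\le Ck(\delta/2)^k$ on a neighbourhood of $Z\cap S$. This contradicts Lemma 4. Hence all these $N_iN_jw$ vanish, and no monomial of $w$ involves two of the blocks.

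*(ii) Terms of degree at least three in $s_0$ alone.* Write $s'=s-s_0$. Since $N$ and $L_0$ preserve $W$, this space is bigraded by the degrees in $s'$ and $s_0$.

Suppose that $W$ contains a nonzero form in $s_0$ of degree at least three. Iterating $w\mapsto|\nabla w|^2$ gives forms in $s_0$ of unbounded degree. A nonzero, nonnegative form $v(s_0)$ of degree $D$ satisfies
$$\frac{\int_Sv|s'|^2}{\int_Sv}=\frac{n-\dim F_0}{n+D},$$
as one sees by comparing gaussian integrals. So the limit measures in Lemma 4 are supported in $F_0\cap S$. This set does not meet $Z$, a contradiction.

*(iii) Terms involving both $s'$ and $s_0$.* Suppose that $0\ne w\in W$ has bidegree $(a,b)$ with $a,b\ge1$. By (i), $L_1w\ne0$, so we may assume that $a\ge2$.

By the bigrading, the operations $\Delta_{s'}$ and $w\mapsto|\nabla_{s'}w|^2$ preserve the bihomogeneous elements of $W$. Applying the latter twice gives a nonzero $v\ge0$ of bidegree $(4a-6,4b)$. Then $\Delta_{s'}^{2a-3}v$ is a positive multiple of the average of $v$ over $|s'|=1$. It is a nonzero form in $s_0$ of degree $4b$, contrary to (ii).

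We conclude that $W=\mathcal G\oplus(W\cap U)$, where $\mathcal G$ is a graded space of polynomials in $s_0$ of degree at most two. It contains $1$ and $|s_0|^2$ and is closed under $\Gamma$. So it is a gaussian Jordan model. Also, by (12), $W\cap U$ consists exactly of the polynomials $a^\flat$.

### D.4 Tied classes

Consider the sets $J\subset\{1,\dots,m\}$ for which $t_J=\sum_{j\in J}t_j$ belongs to $W$. They are closed under complements, and under intersections because $\Gamma(t_J,t_{J'})=4t_{J\cap J'}$. The minimal nonempty ones partition the blocks, and they will be our classes. Each class $J$ has two properties.

- If $\sum_jw_j(s_j)\in W\cap U$, then $\sum_{j\in J}w_j(s_j)\in W$. To see this, apply $\Gamma(t_J,\cdot)$ to each homogeneous part.
- If $\sum_{j\in J}c_jt_j\in W$, then the $c_j$ are all equal. Indeed, $\Gamma$ generates all sums $\sum_{j\in J}c_j^kt_j$, and hence $t_{J'}\in W$ for each level set $J'$ of $(c_j)$.

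By Hilbert's basis theorem, the polynomial ideal generated by the forms of positive degree in $\mathcal A$ has finitely many homogeneous generators $a_1=|s|^2,a_2,\dots,a_k\in\mathcal A$. Applying $\rho$ to an identity $a=\sum_i h_ia_i$ and using induction on the degree shows that they generate $\mathcal A$ as an algebra.

Let $\pi_j$ be the restriction of $(a_1,\dots,a_k)$ to $F_j$. By (12) and the first property, $W$ has the form stated in the theorem. It remains to verify (2).

Let $\varphi$ be a nonconstant monomial, so that the $w_j=\varphi\circ\pi_j$ are forms of a common degree $d$. Put $w=\sum_{j\in J}w_j\in W$. The case $d=1$ is trivial. If $d\ge3$, write $\Delta w=\psi(a_1,\dots,a_k)$. Restricting to $F_j$ gives $\Delta w_j=\psi\circ\pi_j$.

If $d=2$, we must show that the constants $\Delta w_j$ agree. With $n_j=\dim F_j$, the space $W$ contains
$$\Delta\big((w|s|^2)^\flat\big)=\sum_{j\in J}\big[(\Delta w_j)t_j+(2n_j+8)w_j\big].$$
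For $w=t_J$, the second property shows that the $n_j$ are equal. For general $w$, we may then subtract a multiple of $w$ and use the same property again. Thus the $\Delta w_j$ agree, and the theorem is proven.

## E Proof of Theorem 5

The cumulant bounds in A.1 for derivatives in $\lambda$ use only an exponential moment of the noise. So A.2 applies, and (1) holds at every level.

*Large noise.* Let $s\sim q_f$, with mean $c$, and let $\sigma\to\infty$. The noise density is bounded and continuous, so $\hat s_f(s+\sigma z)\to c$ almost surely. The estimates are bounded in $L^4$ by Jensen's inequality, so they also converge in $L^2$. Hence $r_\sigma(f)\to|s-c|^2$ in $L^1(q_f)$. After a translation, $|s|^2\in V$.

*Expansion at the flat prior.* Let $g\in V_+$, let $z'$ be an independent copy of $z$, and put $G=g(x-\sigma z')$. Define $c_1(x)=E[z'G]$ and $c_2(x)=E[z'(G-EG)^2]$. Then
$$\hat s_{\lambda g}(x)=x+\sigma\lambda c_1(x)-\tfrac12\sigma\lambda^2c_2(x)+O(\lambda^3).$$
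Expanding the risk in $\lambda$, with $x=s+\sigma z$, shows that $V$ contains
$$E[z\cdot c_1(x)]\qquad\text{and}\qquad E|c_1(x)|^2-E[z\cdot c_2(x)]. \tag{13}$$

Let $\phi$ be the characteristic function of $z$. The first expression in (13), divided by $\sigma^2$, is a convolution applied to $g$. Its multiplier is the Schwartz function
$$\omega_\sigma(\xi)=|\nabla\phi(\sigma\xi)|^2/\sigma^2\ge0.$$
Summing the exponential series, we see that the multiplier $\omega_{\sigma'}e^{-t\omega_\sigma/2}$ also preserves $V$.

As $\sigma\to0$, $\omega_\sigma$ and all its derivatives converge locally uniformly to those of $|\xi|^2$, with tame bounds. Let first $\sigma\to0$ and then $\sigma'\to0$. The multipliers converge in the Schwartz class to $|\xi|^2e^{-t|\xi|^2/2}$. Thus $\Delta P_tV\subset V$, and integration in $t$ gives $P_tV\subset V$.

Next let $g\in P_tV_+\subset V_+$, so that all derivatives of $g$ have polynomial growth. Then $c_1=-\sigma\nabla g+O(\sigma^2)$, while $c_2$ and its derivative are $O(\sigma^2)$, all with tame constants. Since $Ez=0$, the second expression in (13) equals $\sigma^2|\nabla g|^2+O(\sigma^3)$. By polarization, $\Gamma(P_tg,P_th)\in V$ for all $g,h\in V$.

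The space $W$ of polynomials in $V$ satisfies $P_tW=W$. So it is closed under $\Delta$ and $\Gamma$.

*Approximation by polynomials.* Taking $h=|s|^2$ gives $NP_tV\subset V$. The identity
$$NP_t=P_{t/2}(N-\tfrac t2\Delta)P_{t/2}$$
shows that $N$ preserves $\bigcup_{t>0}P_tV$. Hence $N^kP_tg\in V$ for all $k$ and all $g\in V$.

These are the derivatives at $\tau=0$ of the entire function $\tau\mapsto(P_tg)(e^\tau s)$. So all positive dilations of $P_tg$ belong to $V$, and therefore so do its homogeneous Taylor components. Their sum converges to $P_tg$. Lemma 2 now shows that $V$ is classical.
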